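# EXACT OSCILLATION BOUNDS FOR BEST-OF-$N$ RETRAINING WITHOUT TARGET PRESERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Idealized best-of-$N$ retraining mixes a fixed reference distribution, with weight $\alpha$, into the selected answers at every round. If selection preserves a full-support reference and the score distribution functions differ by at most $\delta$, a weight of order $\delta^2$ is known to give convergence at fixed $N$. We determine what can be guaranteed without preservation, for finitely many answers with independent continuous scores. For every $N\ge2$, $\delta$ and $\alpha$, we compute the worst-case long-run oscillation in total variation exactly. The worst case ranges over score laws, initializations and references, which may omit answers. It vanishes if and only if $\alpha\ge1-1/(1+N\delta-\delta^N)$. Below this weight, almost every trajectory can fail to converge, even when the reference has full support and is preserved to any prescribed total-variation accuracy. For relative preservation error $\varepsilon$ with $(N\delta)^3\ll\varepsilon\ll N\delta$, the worst-case weight has order $\sqrt{N\delta\varepsilon}$, and the known sufficient condition is asymptotically optimal within a factor $\sqrt{3/2}$. Finally, one instance can alternate between convergence and nonconvergence any prescribed number of times as $\alpha$ increases.

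## 1 INTRODUCTION

Best-of-$N$ distillation trains a model on the highest-scoring of $N$ sampled responses, and the trained model supplies the next round of candidates (Sessa et al., 2025). Mixing in fixed reference data is a standard way to stabilize such loops (Ferbach et al., 2024; Zhao et al., 2025).

The paper *Recovery Thresholds for Idealized Best-of-$N$ Retraining* (Anonymous, 2027), cited below as RT, shows that very little reference data can be enough. When the score distribution functions are within $\delta$ of each other and $N$ is fixed, the worst-case reference weight is $\Theta(\delta^2)$. This result assumes that selection leaves the reference unchanged, a balance that a verifier has no reason to satisfy. RT also gives sufficient conditions for convergence to a biased limit when the balance is inexact, and notes that they may be conservative. It proves no lower bound beyond the preserved case.

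We work in the same population model, with fixed score laws and exact fitting. Our question is: *how much reference weight does convergence require without preservation, and how far can the model keep moving when that weight is unavailable?*

**The contributions are:**

- **Exact worst-case oscillation.** The supremum of the long-run oscillation over score laws, references and initializations is the largest root of an explicit polynomial (Theorem 1). The resulting convergence threshold, $1-1/(1+N\delta-\delta^N)$, is linear in small $\delta$. It is unchanged if the reference must have full support and be almost preserved in total variation (Theorem 2).
- **A square-root cost of inexact preservation.** For fixed $N$, small $\delta$ and relative preservation error $\varepsilon\le N\delta$, the worst-case weight is $\Theta(\delta^2+\sqrt{\delta\varepsilon})$ (Theorem 3). The quadratic law therefore tolerates only $\varepsilon=O(\delta^3)$.
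- **More reference data can destroy convergence.** On any finite number of equally spaced small weights, some instance realizes any chosen pattern of global convergence and almost-everywhere nonconvergence (Theorem 4).

All lower bounds use one construction. An answer that persists without help from the reference can be replaced by at most $N+2$ answers, with nearly the same score law, that displace one another forever.

**Related work.** Zhao et al. (2025) prove contraction in total variation (TV) for $\alpha>1-1/N$ under stationary preference noise, and RT obtains the same bound for arbitrary score laws. Theorem 2 shows that this constant is optimal once the noise law may depend on the answer. It does not settle the stationary case. Wei et al. (2026) use TV-Lipschitz bounds for curation with evolving preferences.

Table 1: Convergence guarantees for finite pools with arithmetic reference mixing.

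| Work | Assumption | Sufficient weight | Lower bound |
|---|---|---|---|
| Zhao et al. (2025) | Stationary noise | $\alpha>1-1/N$ | None |
| RT, Theorem 2 | Exact preservation | $O_N(\delta^2)$ | $\Omega_N(\delta^2)$ |
| RT, Proposition B.2 | No preservation | About $\frac32N\delta$ for small $N\delta$ | Only $\Omega_N(\delta^2)$ |
| **This work** | No preservation | $\alpha\ge1-1/(1+N\delta-\delta^N)$ | Exactly matching |

The closest construction is the triangle-wave family of RT, whose interleaving of scores our rounded laws borrow. That family gives a local instability without an explicit amplitude. Orbits that cycle among the vertices of a simplex go back to Zakharevich (1978), and their description by piecewise-linear logarithmic coordinates follows the approach of Gaunersdorfer & Hofbauer (1995). Toupo & Strogatz (2015) study limit cycles of rock–paper–scissors with mutation. We obtain exact symmetry from the partition of Prouhet (1851).

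## 2 PROBLEM SETUP AND MAIN RESULTS

### 2.1 Setting and oscillation

**Scores and selection.** An *instance* consists of finitely many answers $i$, a continuous score distribution function (CDF) $F_i$ for each, and a reference distribution $q$. Its *diameter* is $\max_{i,k}\|F_i-F_k\|_\infty$. Draw $N\ge2$ answers independently from $p$, score them independently, and keep the best. With $F_p=\sum_ip_iF_i$, the winner has distribution

$$\mathcal S_N(p)_i=p_iW_i(p),\qquad W_i(p)=N\int F_p^{N-1}\,\mathrm dF_i. \tag{1}$$

Integration by parts shows that moving every CDF by at most $\tau$ moves every weight $W_i(p)$ by at most $N^2\tau$.

**Retraining.** For $0<\alpha<1$ and $\beta=1-\alpha$, the update is

$$p_{t+1}=T_\alpha(p_t)=\alpha q+\beta\mathcal S_N(p_t).$$

The *oscillation* of a trajectory is $\limsup_{s,t\to\infty}\mathrm{TV}(p_s,p_t)$. It is zero exactly when the trajectory converges. "Almost every" refers to Lebesgue measure on the simplex, and $e_i$ denotes the point mass at $i$. For full-support $q$, the *relative preservation error* is $\varepsilon_{\rm rel}=\max_i|W_i(q)-1|$.

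**Results used from RT.** We cite four facts.

- **(F1)** For all $p,r$, one has $(p-r)\cdot(W(p)-W(r))\le0$. If $q$ has full support, $T_\alpha$ has exactly one fixed point $p_\alpha$ (Proposition 3).
- **(F2)** Suppose $q$ has full support and the diameter is at most $\delta<1/N$. Put $L_\delta=N\delta[1+(N-1)\delta]$ and $A_\delta=(1+N\delta)L_\delta^2/[4(1-N\delta)^2]$. Every trajectory converges if either of the following holds (Theorem 5 and inequality (B.5)):
$$\alpha>\beta\varepsilon_{\rm rel}\Big(1+\frac{\beta L_\delta}{2\alpha}\Big)+\beta A_\delta,\qquad\text{or}\qquad \min_i\big(1-\beta W_i(p_\alpha)\big)>\beta A_\delta .$$
- **(F3)** If a $C^1$ map has an eigenvalue of modulus greater than one at a fixed point, the points whose orbits stay in a small enough neighborhood of it form a null set (Lemma C.1).
- **(F4)** For fixed $N$ and small $\delta$, some full-support instance with diameter at most $\delta$ and $\varepsilon_{\rm rel}=0$ has nonconvergent trajectories at a weight of at least $c_N\delta^2$, where $c_N>0$ (Theorems 2 and 6).

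### 2.2 The exact worst case

For $0<\delta\le1$, define

$$R(z)=1-(1-z)(1-\delta z)^N-\delta^Nz(1-z)^N,\qquad \alpha_*(N,\delta)=1-\frac1{1+N\delta-\delta^N}. \tag{2}$$

Let $z_*(N,\delta,\alpha)$ be the largest solution in $[0,1]$ of $z=\beta R(z)$.

**Theorem 1** (Exact oscillation)**.** *Fix $N\ge2$, $0<\delta\le1$ and $0<\alpha<1$. The supremum of the oscillation, over instances of diameter at most $\delta$ with arbitrary references and over all initializations, equals $z_*(N,\delta,\alpha)$. This number is zero if and only if $\alpha\ge\alpha_*(N,\delta)$.*

The lower bound uses at most $N+3$ answers, a reference concentrated on one of them, and a specially chosen initialization. For nonconvergence alone, the last two features can be removed.

**Theorem 2** (Generic nonconvergence below the threshold)**.** *Let $0<\alpha<\alpha_*(N,\delta)$ and $\tau>0$. There is an instance with at most $N+3$ answers, diameter at most $\delta$, and a full-support reference satisfying $\mathrm{TV}(\mathcal S_N(q),q)\le\tau$, for which almost every trajectory fails to converge.*

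At $\delta=1$, the threshold is $1-1/N$. At $N=32$ and $\delta=10^{-3}$, it is about $0.031$, whereas RT shows that about $0.001$ suffices under preservation. At $N=100$, $\delta=0.01$ and $\alpha=0.1$, the worst-case oscillation is about $0.84$.

### 2.3 Approximate preservation and dependence on the weight

Theorem 2 shows that a small TV preservation error gives no protection. A small relative error does help. Let $\alpha_{\rm conv}(N,\delta,\varepsilon)$ be the supremum of the weights at which some full-support instance, with diameter at most $\delta$ and $\varepsilon_{\rm rel}\le\varepsilon$, has a nonconvergent trajectory.

**Theorem 3** (Square-root cost of preservation error)**.** *Put $g=N\delta$. Along any sequence of parameters with $\varepsilon/g\to0$ and $\varepsilon/g^3\to\infty$, where $N$ may vary,*

$$\frac1{\sqrt3}-o(1)\le\frac{\alpha_{\rm conv}(N,\delta,\varepsilon)}{\sqrt{g\varepsilon}}\le\frac1{\sqrt2}+o(1). \tag{3}$$

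*For fixed $N$ and small $\delta$, $\alpha_{\rm conv}(N,\delta,\varepsilon)=\Theta(\delta^2+\sqrt{\delta\varepsilon})$ uniformly over $0\le\varepsilon\le N\delta$.*

The upper bounds follow from (F2). The new statement is that its square-root term is necessary.

**Theorem 4** (Convergence is not monotone in the weight)**.** *Fix $N\ge2$, $m\ge1$ and $E\subseteq\{1,\dots,m\}$. There are a full-support instance and a number $0<\alpha_1<1/m$ with the following property for $k=1,\dots,m$. At weight $k\alpha_1$, every trajectory converges if $k\notin E$, and almost every trajectory fails to converge if $k\in E$.*

## 3 OVERLAP AND SELF-SUSTAINING ANSWERS

### 3.1 A sharp modulus of continuity for selection

The upper bound tracks the mass that two distributions have in common.

**Lemma 5.** *If the diameter is at most $\delta$, then $\mathrm{TV}(\mathcal S_N(p),\mathcal S_N(r))\le R(\mathrm{TV}(p,r))$ for all $p,r$.*

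*Proof.* Put $z=\mathrm{TV}(p,r)$. Since $R(0)=0$ and $R(1)=1$, assume $0<z<1$. Write $p=(1-z)c+zp'$ and $r=(1-z)c+zr'$ for distributions $c,p',r'$. Both $F_{p'}$ and $F_{r'}$ are at least $(F_c-\delta)_+$, so both $F_p$ and $F_r$ are at least $F_c-z\min\{F_c,\delta\}$. By (1),

$$\sum_i\min\{\mathcal S_N(p)_i,\mathcal S_N(r)_i\}\ge N(1-z)\int_0^1\big(u-z\min\{u,\delta\}\big)^{N-1}\mathrm du=1-R(z). \tag{4}$$

The left side equals $1-\mathrm{TV}(\mathcal S_N(p),\mathcal S_N(r))$. □

Formula (4) shows that $R$ is nondecreasing. It also identifies $R(z)$ as the winning probability of an answer of mass $z$ with score CDF $H=\mathrm{Unif}[\delta,1+\delta]$, when the remaining mass has $G=\mathrm{Unif}[0,1]$. Thus

$$R(z)/z=N\int[(1-z)G+zH]^{N-1}\mathrm dH.$$

Because $H\le G$, this polynomial decreases strictly from $1+N\delta-\delta^N$ to $1$. It follows that $z_*>0$ exactly when $\alpha<\alpha_*$, that $z_*$ is continuous in $\delta$, and that $\beta R(z)<z$ for $z>z_*$.

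The iterates $\zeta_0=1$, $\zeta_{t+1}=\beta R(\zeta_t)$ therefore decrease to $z_*$. Lemma 5 gives $\mathrm{TV}(p_t,p_{t+k})\le\zeta_t$ for all $k\ge0$, which proves the upper bound in Theorem 1.

### 3.2 Splitting a self-sustaining answer

Suppose exactly one answer $j$ has $q_j=0$. Call it *self-sustaining* if $T_\alpha$ has a fixed point $\bar p$ with $\bar p_j>0$. If we divide such an answer into several copies, reference mixing has no effect on their relative proportions. A very weak instability among the copies then survives at a large reference weight.

We compare CDFs after inserting finitely many intervals into the score axis. The original CDFs are constant on these intervals, so the insertion changes neither their distances nor their dynamics.

**Proposition 6** (Splitting)**.** *Consider an instance with bounded scores and a self-sustaining answer $j$, with fixed point $\bar p$. Let $d>N$ be odd and let $\tau>0$. One can replace $j$ by $d$ copies, each with CDF within $\tau$ of $F_j$, so that:*

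*(a) With reference $q$, some trajectory has oscillation at least $\bar p_j-\tau$.*

*(b) Let $\bar x$ be uniform on the copies. For all sufficiently small $\nu>0$, with reference $q^\nu=(1-\nu)q+\nu\bar x$, the unique fixed point has an eigenvalue of modulus greater than one, and almost every trajectory fails to converge.*

*There is $\delta_N>0$ such that, if the diameter is at most $\delta_N$, one choice of copies serves any finite set of weights at which $j$ is self-sustaining.*

**Proof roadmap.** We move the scores of $j$ into many small cells that no other answer uses. The identity of a copy then matters only when several candidates land in the winning cell. If two do so with probability $h$, the cell sizes can be chosen so that three do so with probability close to $\rho_Nh^2$, where

$$\rho_n=\frac{2(n-2)}{3(n-1)}. \tag{5}$$

Inside a cell, the copies round a uniform score to $d$ staggered grids. Two-way contests rotate their proportions outward, and three-way contests pull them inward. For fine grids, the two effects balance at the coefficient $\rho_d$. Since $d>N$, the outward effect wins. Appendix B makes this precise, and Appendix C constructs an orbit on which each copy in turn takes almost all the mass.

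*Proof of Theorems 1 and 2.* It remains to treat $\alpha<\alpha_*$. Take $\delta'<\delta$ close to $\delta$, and two answers with scores $\mathrm{Unif}[0,1]$ and $\mathrm{Unif}[\delta',1+\delta']$. Put the reference on the first. The second is self-sustaining, with mass $z_*(N,\delta',\alpha)>0$.

Apply Proposition 6 with odd $d\in\{N+1,N+2\}$ and a tolerance small enough to keep the diameter at most $\delta$. Part (a), with $\delta'\uparrow\delta$ and the tolerance tending to zero, proves Theorem 1. Part (b) proves Theorem 2, because $q^\nu$ tends to a point mass and point masses are preserved. □

Adding a small multiple of independent Gumbel noise to every score does not increase the diameter. It moves the unique fixed point and its derivative continuously, so the unstable eigenvalue persists and the null-set argument of Appendix B.4 still applies. Theorem 2 therefore also holds for Plackett–Luce curation with answer-dependent noise.

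## 4 LOWER BOUNDS FROM ROUNDED SCORES

For the remaining theorems, we must produce self-sustaining answers under further constraints. The following test is enough.

**Lemma 7.** *Suppose $j$ is the only answer with $q_j=0$, and let $p^\circ$ be the fixed point on the other answers. If $\beta W_j(p^\circ)>1$, then $j$ is self-sustaining.*

*Proof.* With reference $(1-\nu)q+\nu e_j$, the fixed point satisfies $\beta W_j<1$. As $\nu\downarrow0$, a subsequence converges to a fixed point $\bar p$ of the original update with $\beta W_j(\bar p)\le1$. If $\bar p_j=0$, then (F1) gives $\bar p=p^\circ$, a contradiction. □

### 4.1 Rounded score laws

Fix a spacing $0<P\le1$ and a finite set of offsets in $[0,1)$. The *rounded law* with offset $\theta$ and shift $s\in[-1,1]$ is obtained as follows. Draw $U\sim\mathrm{Unif}[0,1]$, round $U+Ps$ to the nearest point of $P(\mathbb Z+\theta)$, and add independent uniform jitter. The jitter law is common to all answers and too narrow to reorder distinct grid points.

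Let $\psi(\theta)=\frac12-\{\theta\}$ for noninteger $\theta$, where braces denote the fractional part, and let $\psi=0$ on the integers. For laws $G,G'$ with parameters $(\theta,s)$ and $(\theta',s')$, put

$$b(G,G')=s-s'+\psi(\theta-\theta').$$

This quantity is antisymmetric. Extend it bilinearly to mixtures, and write $b_{ik}=b(F_i,F_k)$.

**Lemma 8.** *For rounded laws $G,G'$, put $b=b(G,G')$. The following hold with absolute implied constants.*

*(a) $\|G-G'\|_\infty\le P(|b|+\frac12)$.*

*(b) $\int(G'-G)\,\mathrm dG=Pb+O(P^2)$. If the offsets differ, $\int(G'-G)^2\mathrm dG=P^2(b^2+\frac1{12})+O(P^3)$.*

*(c) If $NP\le1$ and all answers have mixtures of rounded laws, then*

$$W_i(p)-W_i(r)=NP\sum_kb_{ik}(p_k-r_k)+O\big(N^2P^2\,\mathrm{TV}(p,r)\big). \tag{6}$$

Appendix A proves the lemma. Taking $r=e_i$ in (6) gives $W_i(p)=1+NP\sum_kb_{ik}p_k+O(N^2P^2)$.

### 4.2 The cost of a small preservation error

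A preservation error $\varepsilon$ moves the fixed point by about $\varepsilon/\alpha$. This displacement can raise the weight of a rare answer by about $g\varepsilon/\alpha$. The rare answer sustains itself when that gain exceeds $\alpha$.

*Proof of Theorem 3.* The hypotheses imply $g\to0$ and $\varepsilon+g^2=o(\sqrt{g\varepsilon})$. Since $L_\delta=(1+o(1))g$ and $A_\delta=O(g^2)$, the first condition in (F2) gives the upper bound in (3).

For the lower bound, fix $0<c<1$ and set

$$P=\tfrac43c\delta,\qquad \alpha=c^2\sqrt{g\varepsilon/3}.$$

Give answers $1,2,j$ the rounded laws $(0,0)$, $(\frac13,s_2)$, $(\frac23,s_j)$, and take $q=(\frac12,\frac12,0)$. For all shifts, $b_{21}+b_{j2}-b_{j1}=\frac12$.

By (6) and the intermediate value theorem, choose $s_2=-\frac16+o(1)$ so that $W_2(q)=1+c\varepsilon$. This forces $W_1(q)=1-c\varepsilon$. In the same way, choose $s_j=-\frac1{12}+o(1)$ so that $W_j(q)=1$. Then

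$$NP\,b_{21}=O(\varepsilon+g^2)=o(\alpha),\qquad b_{j2}=\tfrac14+o(1),\qquad b_{j1}=-\tfrac14+o(1).$$

Lemma 8(a) bounds the diameter by $(\frac34+o(1))P<\delta$.

Write the fixed point on the first two answers as $p^\circ=(\frac12-t,\frac12+t,0)$. Its second coordinate satisfies

$$\alpha t=\beta\big(\tfrac12+t\big)\big(W_2(p^\circ)-1\big)=\beta\big(\tfrac12+t\big)\big(c\varepsilon+o(\alpha)t\big).$$

Hence $t=O(\varepsilon/\alpha)=o(1)$, and then $t=(1+o(1))c\varepsilon/(2\alpha)$. Another use of (6) gives

$$W_j(p^\circ)-1=\big(\tfrac12+o(1)\big)NPt=(1+o(1))\,\alpha/c^2>\alpha/\beta .$$

By Lemma 7, $j$ is self-sustaining. Apply Proposition 6(b) with $\tau$ and $\nu$ so small that the diameter stays below $\delta$ and the relative error stays below $\varepsilon$. This gives $\alpha_{\rm conv}\ge\alpha$, and letting $c\uparrow1$ proves (3).

Now fix $N$. Fact (F2) gives $\alpha_{\rm conv}=O(g^2+\sqrt{g\varepsilon})$ for $\varepsilon\le g$. By (3), there is $C$ such that $\alpha_{\rm conv}\ge\frac12\sqrt{g\varepsilon}$ whenever $Cg^3\le\varepsilon\le g/C$. Monotonicity in $\varepsilon$ covers $g/C\le\varepsilon\le g$, and (F4) covers $\varepsilon\le Cg^3$. □

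### 4.3 Prescribing the convergent weights

The fixed point moves as $\alpha$ changes. We use this motion to make an answer self-sustaining at selected weights.

*Proof of Theorem 4.* Take answers $1,\dots,m$ with uniform reference, and one further answer $j$. For $k=1,\dots,m$, let $\ell_k>m$ solve $\frac1m\sum_i(\ell_k-i)^{-1}=1/k$. These numbers are distinct, so the Cauchy matrix $((\ell_k-i)^{-1})$ is invertible. Choose $c_1,\dots,c_m$ with

$$\frac1m\sum_i\frac{c_i}{\ell_k-i}=\begin{cases}2,&k\in E,\\0,&k\notin E.\end{cases}$$

Fix $\sigma>0$ with $\sigma(m+\max_i|c_i|)\le\frac14$. Give $j$ the rounded law $(\frac23,-\frac1{12})$. Give $i$ a mixture of $(0,\sigma i)$ and $(\frac13,\sigma i-\frac16)$. For any mixture proportions, $b_{ii'}=\sigma(i-i')$. The values of $b$ for $j$ against the two components are $-\sigma i\mp\frac14$, so the proportions can be chosen to give $b_{ji}=\sigma c_i$.

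Put $\alpha_1=\sigma NP$ and $\alpha=k\alpha_1$, and let $P\downarrow0$. By (6), every limit $p$ of the fixed points $p^\circ$ on $\{1,\dots,m\}$ solves

$$p_i\Big(k+\sum_{i'}i'p_{i'}-i\Big)=\frac km .$$

Therefore $p^\circ_i\to k/[m(\ell_k-i)]$, and

$$\frac{\beta W_j(p^\circ)-1}{\alpha}\longrightarrow\begin{cases}1,&k\in E,\\-1,&k\notin E.\end{cases}$$

The diameter is $O(P)$. Fix a small $P$, and split $j$ with small $\tau$ and $\nu$. Lemma 7 and Proposition 6 give almost-everywhere nonconvergence simultaneously for all $k\in E$.

Suppose $k\notin E$. As $\tau,\nu\to0$, merge the copies and consider any limit $\bar p$ of the fixed points of the split instance. It is a fixed point of the unsplit instance. If $\bar p_j>0$, the fixed-point equations give

$$\beta(\bar p-p^\circ)\cdot\big(W(\bar p)-W(p^\circ)\big)=\frac\alpha m\sum_{i\le m}\frac{(\bar p_i-p_i^\circ)^2}{\bar p_ip_i^\circ}+\bar p_j\big(1-\beta W_j(p^\circ)\big)>0,$$

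contradicting (F1). Thus $\bar p=p^\circ$.

At $p^\circ$, we have $1-\beta W_i=\alpha/(mp^\circ_i)\ge\alpha/m$ for $i\le m$, and $1-\beta W_j\ge\alpha/2$. For small $\tau$ and $\nu$, the split instance therefore satisfies $\min_i(1-\beta W_i(p_\alpha))\ge\alpha/(4m)$. This has order $P$, whereas $A_\delta=O(N^2P^2)$. If $P$ was chosen small enough, the second condition in (F2) gives global convergence. □

## 5 DISCUSSION

The quadratic mixing scale depends on preservation being accurate to order $\delta^3$, including on rare answers. Without preservation, the worst-case threshold is set by the largest possible selection weight, $1+N\delta-\delta^N$. Once the reference is too weak to offset that factor, an answer can sustain itself, and its entire equilibrium mass can be made to circulate.

This circulation can affect accuracy, since answers with similar score laws need not be equally correct. In the example for Theorem 1, declare the reference answer and one copy correct. The error probability then has limit inferior $0$ and limit superior arbitrarily close to $z_*$.

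Two questions remain. We do not prove that the amplitude $z_*$ is approached with full-support references or from a set of initializations of positive measure. The constant in (3) is also undetermined.

## A ESTIMATES FOR ROUNDED LAWS

We prove Lemma 8. Call the jitter interval around a grid point $y$ of $G$ a *step*. Across this step, $G$ rises linearly from $y-Ps-P/2$ to $y-Ps+P/2$, with both endpoint values truncated to $[0,1]$.

If the offsets differ, $G'$ is constant on the step, with value $y-Ps'+P\psi(\theta-\theta')$, again truncated. Before truncation, $G'-G$ sweeps an interval of length $P$ centered at $Pb$. If the offsets agree, the untruncated difference equals $Pb$. Truncation does not increase differences, and the same description applies on the steps of $G'$. This proves (a).

Call the step *regular* if $2P\le y\le1-2P$. No truncation occurs on a regular step, and the other steps carry total mass $O(P)$. This proves (b).

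For (c), linearity reduces the claim to unmixed laws. Put $\varphi(u)=(N-1)u^{N-2}$. The mean value theorem gives

$$W_i(p)-W_i(r)=N\int\varphi(\xi)\,(F_p-F_r)\,\mathrm dF_i,$$

where $\xi$ lies between $F_p$ and $F_r$. By (a), $\|F_p-F_r\|_\infty=O(P\,\mathrm{TV}(p,r))$.

On the step at $y$, all CDFs take values in $[y-2P,y+2P]\cap[0,1]$. These intervals have bounded overlap, and $\varphi$ is monotone with values in $[0,N]$. Replacing $\varphi(\xi)$ on each step by the mean of $\varphi(F_i)$ over that step therefore changes it by $O(NP)$ in $L^1(\mathrm dF_i)$.

On a regular step, the mean of $F_p-F_r$ is $P\sum_kb_{ik}(p_k-r_k)$. Finally, $\int\varphi(F_i)\,\mathrm dF_i=1$, and irregular steps contribute $O(NP)$ to this integral. Combining these estimates proves (6). □

## B PROOF OF THE SPLITTING PROPOSITION

We choose a function $f$ governing cell sizes, then a pattern inside the cells, and finally a scale $\eta\downarrow0$.

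### B.1 Relative cell sizes

Write $H=F_j$ and $\bar F=F_{\bar p}$. For a positive, bounded, continuous function $f$, define

$$I_k=\int f^{k-1}\bar F^{N-k}\,\mathrm dH\quad(1\le k\le N),\qquad \rho=\rho_N\frac{I_1I_3}{I_2^2},$$

with $\rho=0$ when $N=2$. Each $I_k$ is positive because $\bar F\ge\bar p_jH$.

Take $f=\bar F+\gamma$. As $\gamma\downarrow0$, every $I_k$ tends to $I_1$. Since (5) is strictly increasing in $n$, we can fix $\gamma>0$ with $\rho<\rho_{N+1}\le\rho_d$.

If the diameter is at most a small constant $\delta_N$, take $f=H+\delta_N$ instead. Then $I_k=1/N+O_N(\delta_N)$ for every $\bar p$, so again $\rho<\rho_{N+1}$. This choice does not depend on the weight. All later parameters need only be small enough, which gives the last assertion of Proposition 6.

### B.2 The pattern inside a cell

Index the copies by $\mathbb Z_d$. Let $G_i$ be the rounded law with spacing $P$, offset $i/d$ and shift zero. For a distribution $x$ on the copies, average the best-of-$k$ weights over cyclic relabelings:

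$$V^{(k)}_i(x)=\frac kd\sum_{a\in\mathbb Z_d}\int\Big(\sum_lx_lG_{l+a}\Big)^{k-1}\mathrm dG_{i+a}.$$

Each $V^{(k)}$ commutes with cyclic shifts and satisfies $x\cdot V^{(k)}(x)=1$. Put

$$B_m=V^{(2)}_m(e_0)-1,\qquad C_m=V^{(3)}_m(e_0)-1.$$

Then $B_{-m}=-B_m$ and $C_0=0$. For continuous CDFs, integration by parts gives

$$3\int G^2\mathrm dG'+3\int G'^2\mathrm dG-2=3\int(G'-G)^2\mathrm dG .$$

Hence Lemma 8(b) yields, for $1\le m<d$,

$$B_m=P\Big(1-\frac{2m}d\Big)+O(P^2),\qquad C_m+C_{-m}=3P^2\Big[\Big(\frac12-\frac md\Big)^2+\frac1{12}\Big]+O(P^3).$$

Summing over $m$ gives

$$\sum_mB_m^2=\frac{(d-1)(d-2)}{3d}P^2+O_d(P^3),\qquad 2\sum_mC_m=\frac{(d-1)^2}{2d}P^2+O_d(P^3).$$

The ratio of these sums tends to $\rho_d>\rho$. Fix $P$ so small that

$$B_m>0\quad(1\le m<d/2),\qquad \Gamma:=\sum_m\big(\tfrac12B_m^2-\rho C_m\big)>0. \tag{B.1}$$

### B.3 Cells and the update of the copies

**Construction.** Starting from $u_0=0$, choose $s_c$ with $H(s_c)=u_c$ and set $u_{c+1}=\min\{1,u_c+d^N\eta f(s_c)\}$. Stop on reaching $1$. At each $s_c$, insert a *block* of $d^N$ consecutive intervals, called *cells*, into the score axis.

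Every copy gives mass $\mu_c=(u_{c+1}-u_c)/d^N$ to each cell of block $c$ and has no other mass. Thus $\mu_c=\eta f(s_c)$ except possibly in the last block, and each copy has CDF within $O(\eta)$ of $H$.

Number the cells of a block by $0\le n<d^N$, and let $a(n)$ be the base-$d$ digit sum of $n$ modulo $d$. Within cell $n$, copy $i$ follows $G_{i+a(n)}$, placed there by one increasing affine map common to all copies.

**The merged update.** Other answers have no mass in the cells, and all copies give each cell the same mass. The distribution obtained by merging the copies therefore evolves independently of their proportions. Its selection weights are polynomials of bounded degree that converge uniformly, hence in $C^1$, to the original weights.

This merged update has a fixed point near $\bar p$. To see this, put $\Psi_i(p)=\alpha q_i/p_i+\beta W_i(p)$. Since $p\cdot\Psi(p)=1$, an interior point is fixed exactly when the projection of $\Psi(p)$ onto the tangent space of the simplex vanishes. For a nonzero tangent vector $v$, fact (F1) gives

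$$v\cdot D\Psi(\bar p)v\le-\alpha\sum_{i\ne j}q_iv_i^2/\bar p_i^2<0. \tag{B.2}$$

The implicit function theorem provides a fixed point $\tilde p\to\bar p$ as $\eta\downarrow0$. Start the merged distribution there, and put $z=\tilde p_j$.

**Exact symmetry.** Let $Q_c$ be the probability that a candidate scores below block $c$. The probability that cell $n$ of this block contains the winner and exactly $k$ candidates in total is

$$\binom Nk(z\mu_c)^k(Q_c+nz\mu_c)^{N-k}. \tag{B.3}$$

Given this event, those $k$ candidates have independent labels drawn from the conditional distribution $x$ on the copies.

Expression (B.3) is a polynomial in $n$ of degree less than $N$, so its sum is the same over each class $\{n:a(n)=a\}$. This is Prouhet's identity. It holds because, for each $d$th root of unity $\omega\ne1$,

$$\sum_{n<d^N}\omega^{a(n)}t^n=\prod_{l<N}\sum_{a<d}\omega^at^{ad^l}$$

vanishes to order $N$ at $t=1$. The proportions therefore evolve by

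$$\Phi(x)_i=x_iw_i(x),\qquad w=\sum_{k=1}^N\pi_kV^{(k)}, \tag{B.4}$$

where $\pi_k$ is the probability that the winning cell holds $k$ candidates, given that a copy wins.

**Expansion.** Summing (B.3) over all cells gives $\binom Nk\bar p_j^{\,k}\eta^{k-1}(I_k+o(1))$. With $h=\pi_2$, which has order $\eta$, we obtain

$$\pi_3=(\rho+o(1))h^2,\qquad \pi_k=O(h^3)\quad(k\ge4).$$

Here we used $N\binom N3/\binom N2^2=\rho_N$. Consequently

$$L_m:=\log w_m(e_0)=hB_m+h^2\big(\rho C_m-\tfrac12B_m^2\big)+o(h^2).$$

On the segment $[e_0,e_1]$, we also have $w_1-w_0=hB_1+O(h^2)$. For small $\eta$, (B.1) now gives

$$w_1>w_0\ \text{on }[e_0,e_1],\qquad L_m>0>L_{-m}\quad(1\le m<d/2),\qquad \sum_mL_m<0. \tag{B.5}$$

Lemma C.1 below supplies an orbit of $\Phi$ that accumulates at every vertex. The corresponding retraining trajectory has oscillation $\tilde p_j$, which proves part (a).

### B.4 Instability and almost-everywhere nonconvergence

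The uniform distribution $\bar x$ is fixed by $\Phi$. On the tangent space,

$$D\Phi(\bar x)=I+hJ_2+\rho h^2J_3+o(h^2),\qquad J_k=d^{-1}DV^{(k)}(\bar x).$$

The matrix $J_2$ is antisymmetric with entries $B_{i-l}/d$. Thus $\operatorname{tr}J_2=0$ and $\operatorname{tr}J_2^2=-d^{-1}\sum_mB_m^2$.

To compute the trace of $J_3$, put $\chi(v)=\bar x\cdot V^{(3)}(\bar x+v)-1$ for tangent $v$. This polynomial has degree at most two and vanishes at zero. Cyclic invariance removes its linear term. Comparing quadratic terms in $(\bar x+v)\cdot V^{(3)}(\bar x+v)=1$ gives $v\cdot J_3v=-\chi(v)/d$. The vectors $e_i-\bar x$ are the projections of an orthonormal basis onto the tangent space, so

$$\operatorname{tr}J_3=-\frac1d\sum_i\chi(e_i-\bar x)=-\frac1d\sum_mC_m .$$

It follows that $\log\det D\Phi(\bar x)=h^2\Gamma/d+o(h^2)>0$, and some eigenvalue has modulus greater than one. In the coordinates (merged distribution, copy proportions), the full derivative is block triangular and has the same eigenvalue.

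Fix $\eta$ and replace $q$ by $q^\nu$. By the argument at (B.2), the merged fixed point moves continuously with $\nu$. Uniform copy proportions remain fixed by symmetry. The unstable eigenvalue therefore persists for small $\nu>0$. By (F1), this is the only fixed point, so it is the only possible limit of a trajectory.

By (F3), it remains to show that preimages of null sets under $T_\alpha$ are null. Choose an answer $i$ whose score support has the smallest left endpoint. At $e_i$, in the coordinates $(p_k)_{k\ne i}$, the derivative of $T_\alpha$ is diagonal with entries $\beta W_k(e_i)>0$. Its Jacobian determinant is thus a nonzero polynomial, and $T_\alpha$ is a local diffeomorphism outside a null set. Hence preimages of null sets are null.

The convergent initializations lie in the union of the iterated preimages of the null set in (F3). This proves part (b). □

## C AN ORBIT THAT APPROACHES EVERY VERTEX

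**Lemma C.1.** *Let $d\ge3$ be odd. Let $\Phi(x)_i=x_iw_i(x)$ map the simplex on $\mathbb Z_d$ to itself and commute with cyclic shifts, where each $w_i$ is a positive polynomial on the simplex. Put $L_m=\log w_m(e_0)$. If (B.5) holds, some interior orbit accumulates at every vertex.*

*Proof.* We construct an ideal schedule of dominant copies, compare one change of dominance with the true dynamics, and then choose the initial point.

**The ideal schedule.** The polynomial $-\sum_{m=1}^{d-1}L_{-m}\lambda^m$ is positive at $\lambda=1$ and has leading coefficient $-L_1<0$. It therefore has a root $\lambda>1$.

For a large $T$, put $t_k=T\lambda^k$ for $k\in\mathbb Z$, and say that copy $k\bmod d$ *leads* on $[t_k,t_{k+1}]$. Define a continuous function $y_i(t)$ that vanishes while $i$ leads and has slope $-L_{i-k}$ while $k$ leads. The equation for $\lambda$ makes this definition consistent. By the signs in (B.5), $y_i$ first increases and then decreases between its leading intervals, so it is positive there. These functions are the intended values of $-\log x_{t,i}$.

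Let $n_k=\lfloor(t_k+t_{k+1})/2\rfloor$. Since $y_{i+1}(\lambda t)=\lambda y_i(t)$, there is $c>0$, independent of $k\ge0$ and of large $T$, such that

$$y_i(n_k)\ge ct_k\quad(i\not\equiv k),\qquad y_i\ge ct_k\ \text{ on }[n_k,n_{k+1}]\quad(i\not\equiv k,k+1). \tag{C.1}$$

Describe an interior state at time $n_k$ by $\xi^k\in\mathbb R^{d-1}$, where

$$\xi^k_m=\log\frac{x_{n_k,k}}{x_{n_k,k+m}}-y_{k+m}(n_k),\qquad 1\le m<d.$$

**One change of leader.** We claim that there are a matrix $\mathcal M$ and constants $c',C>0$, independent of $k$ and of large $T$, such that

$$\xi^{k+1}=\mathcal M\xi^k+r_k(\xi^k),\qquad |r_k(\xi^k)|\le C,\qquad\text{whenever }|\xi^k|\le c't_k. \tag{C.2}$$

The remainder $r_k$ is continuous because the number of iterations $n_{k+1}-n_k$ is fixed.

Relabel the old and new leaders as $0$ and $1$. Write $n=n_k$ and $\xi=\xi^k$, with $\xi_0=0$. For small $c'$, (C.1) gives $-\log x_{n,i}=y_i(n)+\xi_i+O(1)$. Run the orbit until time $n_{k+1}$ or until the mass outside $\{0,1\}$ first exceeds $1/t_k$. There are $O(t_k)$ rounds, so before stopping this outside mass has sum $O(1)$.

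By the first condition in (B.5), $v_t=\log(x_{t,1}/x_{t,0})$ increases in each of these rounds by an amount between two positive constants. Hence

$$\sum_t\min\{x_{t,0},x_{t,1}\}\le\sum_te^{-|v_t|}=O(1).$$

Let $t_*$ be the first time with $v_t\ge0$, or infinity if there is none before stopping. The distances from $x_t$ to $e_0$ before $t_*$, and to $e_1$ afterward, have bounded sum. Each $\log w_i$ is Lipschitz. Up to and including the stopping time, we therefore have

$$\log x_{t,i}=\log x_{n,i}+L_i(\min\{t,t_*\}-n)+L_{i-1}(t-t_*)_++O(1). \tag{C.3}$$

Since $L_0=0$, this gives $v_t=L_1(t-t_{k+1})-\xi_1+O(1)$ for $t\le t_*$. We may thus replace $t_*$ in (C.3) by $t_{k+1}+\xi_1/L_1$ at a cost of $O(1)$. It follows that $-\log x_{t,i}=y_i(t)+O(|\xi|+1)$.

For small $c'$ and large $T$, (C.1) now bounds the outside mass by $de^{-ct_k/2}<1/t_k$. So the run does not stop early. Evaluating (C.3) at $n_{k+1}$ proves (C.2) with

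$$(\mathcal M\xi)_m=\xi_{m+1}+\frac{L_m-L_{m+1}}{L_1}\,\xi_1,\qquad \xi_d=L_d=0.$$

**Choice of the initial point.** Extend each $r_k$ to all of $\mathbb R^{d-1}$ by radial retraction onto its ball. The extension is continuous and bounded by $C$. Choose $1<\mu<\lambda$ different from the modulus of every eigenvalue of $\mathcal M$. Split $\mathbb R^{d-1}=E_+\oplus E_-$ into the invariant subspaces for moduli above and below $\mu$, and use subscripts $\pm$ for components and restrictions.

For $\xi^0\in E_+$, generate $\xi^k$ by the extended recursion (C.2). The Lyapunov–Perron map

$$\xi^0\longmapsto-\sum_{k\ge0}\mathcal M_+^{-k-1}\,r_k(\xi^k)_+$$

is continuous and bounded on $E_+$, since the series converges uniformly. Brouwer's theorem gives a fixed point; if $E_+=\{0\}$, take $\xi^0=0$. For this initial value,

$$\xi^k_+=-\sum_{l\ge k}\mathcal M_+^{k-l-1}r_l(\xi^l)_+,\qquad \xi^k_-=\sum_{l<k}\mathcal M_-^{k-l-1}r_l(\xi^l)_- .$$

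Thus $|\xi^k|\le C'\mu^k$, with $C'$ independent of $T$. For large $T$, this is at most $c't_k$ for every $k$. The extension is never used, so the sequence comes from a true orbit.

Finally, $|\xi^k|=o(t_k)$. By (C.1), $x_{n_k}-e_{k\bmod d}\to0$, so every vertex is an accumulation point. □
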